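# A non-asymptotic optimality theory for parallel Monte Carlo estimation from many short Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The many-short-chains (MSC) estimator of Brown (2024) starts Markov chains from importance samples and runs them independently. We ask how much accuracy this independence costs, compared with an arbitrary algorithm drawing from the same proposal and Markov kernel. For data augmentation kernels, which include standard Gibbs samplers and all lazy reversible chains, the cost is at most a universal constant, provided the chains are stopped by a clock and run on a suitably tilted target. We determine the locally optimal error, up to universal constants, for each target, proposal, kernel, integrand and budget. In particular, every regular unbiased algorithm is matched within a factor 10 in variance by independent chains with the same budget. No drift, mixing or weight moment condition is required. We also find the exact cost exponent for tail probabilities of an autoregressive process, and a chain on which the original MSC estimator fails for every return set.

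## 1 Introduction

Importance sampling and Markov chain Monte Carlo (MCMC) estimate integrals with respect to a target $\Pi$, and they fail for different reasons. The first needs a proposal $Q$ that covers the target. The second needs a kernel $P$ that crosses the state space quickly. When both are available, there are many ways to spend a budget of $N$ proposals and $T$ transitions. One may run a single long chain or many short ones (Gelman and Rubin, 1992; Geyer, 1992), let chains split and interact, or fit control variates to the output.

The MSC estimator of Brown (2024) makes the choice best suited to parallel computation. It starts independent chains from importance samples and stops each on its return to a set $C$. Its error is bounded under a drift condition and a moment condition on the weights. That paper leaves open how to choose $C$ and when the method improves on importance sampling. Behind these lies a more basic question: *can any use of $Q$ and $P$ be substantially more accurate than independent chains started from $Q$?*

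Our main contribution is to show that the answer is no for data augmentation kernels. The comparison holds on each individual problem and at every finite budget. It covers all adaptive algorithms that access $Q$ and $P$ by simulation, whether or not they are unbiased.

Two changes to the MSC estimator are needed. Section 2 replaces the return set by a clock that accumulates inverse importance weights. Section 3 determines the resulting variance within a factor $8/7$. It is the variance of the best division of the integrand between importance sampling and stationary MCMC, although the estimator never computes this division. Section 4 adds a fixed tilt of the target and proves the matching lower bounds. Section 5 shows that the tilt cannot be omitted, and Section 6 shows that no return set can replace the clock. Section 7 discusses limitations, and all proofs are in the appendices.

The estimator is assembled from known ingredients. The clock is a classical time change (Ambrose and Kakutani, 1942). Malefaki and Iliopoulos (2008) and Bertazzi and Vasdekis (2025) use such time changes to make the target stationary, whereas ours makes the proposal stationary. With an exponentially distributed horizon, one of our chains becomes a tour of the Restore process of Wang et al. (2021). Douc et al. (2022) build related samplers from Kac's formula. The tilt is umbrella sampling (Torrie and Valleau, 1977).

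Earlier optimality results concern narrower comparisons. Mathé and Novak (2007), Chatterjee and Diaconis (2018) and Block and Shetty (2026) give lower bounds for estimation from weighted independent draws. Greenwood and Wefelmeyer (1999) prove asymptotic efficiency when the data are one long reversible chain. Chak et al. (2023) optimize the asymptotic variance over tilts of a Langevin diffusion. Closest in spirit, Webber, Aristoff and Simpson (2020) find the least asymptotic variance among weighted ensemble methods for a geometrically ergodic kernel. To our knowledge, none of the earlier work treats arbitrary algorithms with access to both $Q$ and $P$, problem by problem and at a finite budget.

## 2 The clocked MSC estimator

Let $\mathbf X$ be a Polish space, with all sets and functions Borel measurable, and write $\mu\varphi=\int\varphi\,d\mu$. Assume that $w=d\Pi/dQ$ takes values in $(0,\infty)$ and that $\Pi P=\Pi$. Irreducibility is not required. Throughout, $\varphi\in L^1(\Pi)$. Fix an integer $N\ge1$ and a real $T>0$, and put $s=T/N$.

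The original MSC estimator resamples starting points from a weighted sample of $Q$. It sums $\varphi$ up to the first return time $\tau_C$, so that a starting point $x$ contributes on average
$$
\mathcal K_C\varphi(x)=1_C(x)\,\mathbb E_x\sum_{k=1}^{\tau_C}\varphi(X_k).
$$

We instead start one chain at each proposal. Let $(X_k)$ have kernel $P$ and $X_0\sim Q$. With independent standard exponentials $E_k$, define the clock and its jump process by
$$
t_0=0,\qquad t_{k+1}=t_k+E_k/w(X_k),\qquad Z_t=X_k\quad\text{for } t_k\le t<t_{k+1}.
$$
The chain is stopped at $\tau=\max\{k:t_k\le s\}$, and it reports
$$
S_s(\varphi)=\int_0^s(w\varphi)(Z_t)\,dt=\sum_{k<\tau}E_k\varphi(X_k)+(s-t_\tau)(w\varphi)(X_\tau).
$$

**Algorithm 1 (Clocked MSC estimator).**

1. Independently for $i=1,\dots,N$, draw $X^i_0\sim Q$, run the chain until its clock passes $s$, and compute $S^i_s(\varphi)$.
2. Return $\hat I(\varphi)=T^{-1}\sum_{i=1}^N S_s^i(\varphi)$.

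**Proposition 1.** *The estimator $\hat I(\varphi)$ is unbiased for $\Pi\varphi$. Under every convex loss, its risk is at most that of ordinary importance sampling with $N$ draws. The expected number of transitions made from a set $A$ is $T\,\Pi(A)$.*

Each chain therefore has mean length $T/N$. If an unnormalized weight $cw$ is used, the output is unbiased for $c\,\Pi\varphi$ and the expected cost is $cT$. Proposition 4 gives a version that does not depend on $c$.

## 3 Error analysis under reversibility

The main result of this section is Theorem 1, which needs only the following condition.

**Assumption 1 (Reversibility).** The measure $\Pi(dx)P(x,dy)$ is symmetric.

Let $L_0^\infty$ be the set of bounded functions $v$ with $Qv=0$. Define
$$
\mathcal E(v)=\frac12\iint[v(x)-v(y)]^2\,\Pi(dx)P(x,dy),\qquad J(v)=N\,Q(v^2)+\frac T2\,\mathcal E(v).
$$
Think of $v$ as a relative perturbation of the target. Then $\Pi(\varphi v)$ is its effect on the integral, and $J(v)$ measures how visible it is to $N$ proposals and $T$ transitions. Set
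$$
\begin{aligned}
\mathcal V(\varphi)&=\sup\{[\Pi(\varphi v)]^2: v\in L_0^\infty,\ J(v)\le1\},\\
\mathcal R(\varphi)&=\sup\{\Pi(\varphi v): v\in L_0^\infty,\ J(v)\le1,\ |v|\le1\}.
\end{aligned}\tag{1}
$$
We have $\mathcal R\le\sqrt{\mathcal V}$, and $\mathcal R$ is always finite.

To interpret $\mathcal V$, let
$$
\sigma^2(a)=2\sup\{[\Pi(av)]^2: v\text{ bounded},\ \mathcal E(v)\le1\}.
$$
For centered $a\in L^2(\Pi)$, this is the asymptotic variance of the stationary chain run in continuous time at unit rate (Kipnis and Varadhan, 1986). It exceeds the discrete-time asymptotic variance by $\Pi(a^2)$.

**Proposition 2.** *Under Assumption 1,*
$$
\mathcal V(\varphi)=\inf\left\{\frac{\sigma^2(a)}{T}+\frac{\operatorname{Var}_Q(wb)}{N}:\ a,b\in L^1(\Pi),\ a+b=\varphi\right\}.
$$

The clocked estimator attains this best division for all integrands at once.

**Theorem 1.** *Under Assumption 1,*
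$$
\mathcal V(\varphi)\le\operatorname{Var}\hat I(\varphi)\le\tfrac87\,\mathcal V(\varphi)
\qquad\text{and}\qquad
\mathbb E|\hat I(\varphi)-\Pi\varphi|\le2\,\mathcal R(\varphi).
$$

A drift condition now serves only to bound $\mathcal V$. The next bound holds for every valid drift function and radius simultaneously, since the algorithm uses neither.

**Proposition 3.** *Suppose Assumption 1 holds and $PV-V\le-(1-\gamma)f+K$, where $V,f:\mathbf X\to[1,\infty)$, $\gamma\in(0,1)$ and $K>0$. Choose $R>0$ with $\gamma_R=\gamma+K/R<1$, and let $C=\{f\le R\}$. For $|\varphi|\le f$,*
$$
\mathcal V(\varphi)\le\frac{(\sup_CV+K)^2}{N(1-\gamma_R)^2}\int_Cw\,d\Pi+\frac{2}{T(1-\gamma_R)}\int_{C^c}\frac{\varphi^2V}{f}\,d\Pi .
$$

Compared with Theorem 1 of Brown (2024), this bound requires reversibility. In return, it allows subgeometric drift and needs a weight moment only on $C$.

When $w$ is known only up to a constant, advance all clocks to the common level $\hat s$ at which $\sum_iS^i_{\hat s}(1)=T$. Define
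$$
\hat\Pi\varphi=T^{-1}\sum_iS^i_{\hat s}(\varphi).
$$
This estimator is unchanged when $w$ is rescaled.

**Proposition 4.** *Under Assumption 1, $\hat\Pi$ uses $T$ transitions on average, and for every $\epsilon>0$,*
$$
\mathbb P\big(|\hat\Pi\varphi-\Pi\varphi|\ge\epsilon\big)\le\frac{5\,\mathcal R(\varphi-\Pi\varphi)}{\epsilon}+2\,\mathcal R(1).
$$

## 4 Optimality results under data augmentation

We now compare independent chains with all other algorithms. This requires a stronger condition on the kernel.

**Assumption 2 (Data augmentation).** There are random elements $X,X',\omega$ such that $(X,X')$ has law $\Pi(dx)P(x,dy)$, and $X,X'$ are independent and identically distributed given $\omega$.

This implies Assumption 1. It holds for the marginal chain of any two-block Gibbs sampler, including the Pólya-Gamma sampler studied by Brown (2024), and for random-scan Gibbs samplers. It also holds for $P=(\mathrm{Id}+P_0)/2$ with $P_0$ any $\Pi$-reversible kernel. In that case, let $\omega$ be a stationary transition of $P_0$, and let $X,X'$ be independent uniform choices between its endpoints.

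A *tilt* is a function $g:\mathbf X\to(0,\infty)$ with $\Pi g=1$. Proposing from $P$ and accepting with probability $1\wedge(g(y)/g(x))$ gives a kernel that is reversible for $g\Pi$. Let $\hat I_g(\varphi)$ be Algorithm 1 applied to this kernel, the weight $gw$ and the integrand $\varphi/g$. It is unbiased for $\Pi\varphi$, and its $N$ independent chains make $T$ draws from $P$ on average.

Theorem 1 applies to $\hat I_g$ with $\mathcal E$ replaced by
$$
\mathcal E_g(v)=\frac12\iint[g(x)\wedge g(y)]\,[v(x)-v(y)]^2\,\Pi(dx)P(x,dy).
$$
Also define
$$
\mathcal E_*(v)=\sup_{A:\,\Pi(A)>0}\ \frac1{2\Pi(A)}\iint_{A\times A}[v(x)-v(y)]^2\,\Pi(dx)P(x,dy).
$$
Write $J_g,\mathcal V_g,\mathcal R_g$ and $J_*,\mathcal R_*$ for the quantities of Section 3 built from $\mathcal E_g$ and $\mathcal E_*$.

A lower bound needs a model of what an algorithm does not know. Following Kong et al. (2003), we treat $w$ and $\varphi$ as known and the underlying measure as unknown.

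- An *instance* is a pair $(Q',P')$ with $P'$ reversible for the finite measure $wQ'$. Its answer is $Q'(w\varphi)$.
- A *neighbor* is an instance for which $dQ'/dQ$ and all $dP'(x,\cdot)/dP(x,\cdot)$ lie in $[1/2,3/2]$.
- An *algorithm* makes a sequence of requests and then outputs a number. Each request is for a draw from $Q'$, or from $P'(x,\cdot)$ at any previously returned state $x$. Its choices may be randomized and may depend on its whole history. It may also be tuned to $(Q,P)$.
- The algorithm has *budget $(N,T)$* if, on $(Q,P)$, the expected numbers of the two kinds of request are at most $N$ and $T$.
- Its *load* $\nu(A)$ is the expected number of kernel requests made at states in $A$, again on $(Q,P)$. It is *balanced* if $\nu\le T\Pi$, as for a stationary chain of length $T$.

By induction, every returned state has a law absolutely continuous with respect to $\Pi$. Hence an algorithm with budget $(N,T)$ has $\nu\le Tr\Pi$ for some probability density $r$.

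We first identify what the best tilt achieves.

**Proposition 5.** *Under Assumption 1, $\inf_g\mathcal R_g(\varphi)=\mathcal R_*(\varphi)$. Consequently,*
$$
\inf_g\ \mathbb E|\hat I_g(\varphi)-\Pi\varphi|\le2\,\mathcal R_*(\varphi).
$$
*If $\varphi\ge0$, the mean absolute error of $\hat I_g(\varphi)$ on every neighbor is at most $6\mathcal R_g(\varphi)+5\,\Pi\varphi/\sqrt N$.*

An algorithm can be exact on one instance by guessing its answer. The usual benchmark for a single instance is therefore its hardest alternative (Donoho and Liu, 1991; Cai and Low, 2015). Our main result shows that independent chains attain this benchmark.

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) There is a neighbor $(Q',P')$ such that every algorithm with budget $(N,T)$ has mean absolute error at least $\mathcal R_*(\varphi)/34$ on one of $(Q,P)$ and $(Q',P')$.*

*(b) The same statement holds for balanced algorithms, with $\mathcal R(\varphi)$ in place of $\mathcal R_*(\varphi)$.*

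*Both statements remain true for estimation of $Q'(w\varphi)/Q'(w)$, with $\varphi-\Pi\varphi$ in place of $\varphi$ in the bounds.*

The untilted estimator, which needs no tuning, is thus within a factor 68 of the balanced benchmark on every instance satisfying Assumption 2. Tilting gives the same factor against all algorithms. For $\varphi\ge0$, the minimax error over the whole set of neighbors lies between $\mathcal R_*/34$ and $6\mathcal R_*+5\Pi\varphi/\sqrt N$.

For unbiased competitors, the comparison can be made on $(Q,P)$ alone. Call an algorithm *regular unbiased* if it halts and is unbiased on every neighbor, and at least one of the following holds:

- its second moment is bounded over the neighbors;
- its number of requests on $(Q,P)$ has a finite exponential moment.

**Theorem 3.** *Suppose Assumption 2 holds. Let $W$ be the output on $(Q,P)$ of a regular unbiased algorithm with budget $(N,T)$ and load $\nu\le Tr\Pi$, where $r$ is a probability density. With $g=(6r+6Pr+1)/13$,*
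$$
\operatorname{Var}\hat I_g(\varphi)\le10\operatorname{Var}W .
$$
*If the algorithm is balanced, then $\operatorname{Var}\hat I(\varphi)\le\frac{16}7\operatorname{Var}W$.*

The tilt in Theorem 3 depends only on where the competitor spends its transitions on average. Given that allocation, adaptation, interaction and control variates together gain at most a constant factor.

A rough tilt suffices. If $g'\ge g/c$, then $J_{g'}\ge J_g/c$, so $\mathcal V_{g'}\le c\mathcal V_g$ and $\mathcal R_{g'}\le\sqrt c\,\mathcal R_g$.

## 5 Toy example: Tail probabilities of an autoregressive process

Fix $\rho\in(0,1)$, and let $P(x,\cdot)=\mathcal N(\rho x,1-\rho^2)$ and $Q=\Pi=\mathcal N(0,1)$. Assumption 2 holds with $\omega\sim\mathcal N(0,1)$ and $X\mid\omega\sim\mathcal N(\sqrt\rho\,\omega,1-\rho)$. We estimate $p=\Pi\varphi$ for $\varphi=1_{(u,\infty)}$, with too few proposals to observe the event often.

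**Proposition 6.** *Let $\theta=(1-\rho)/(1+\rho)$, fix $\eta>0$, and let $u\to\infty$ with $N\le1/p$.*

*(a) If $T\le p^{-\theta+\eta}$, then eventually $\mathcal R_*(\varphi)\ge p/2$.*

*(b) If $T\ge p^{-\theta-\eta}$, then $\mathcal R_*(\varphi)/p\to0$.*

*(c) If $T\le1/p$, then eventually $\mathcal R(\varphi)\ge p/2$.*

In the sense of Section 4, vanishing relative error therefore costs $p^{-\theta+o(1)}$ transitions. No splitting scheme built on this kernel can lower the exponent $\theta$, and independent tilted chains attain it. Balanced algorithms need at least $1/p$ transitions.

## 6 A multimodal target on which every return set fails

Let $\mathbf X=\{1,2,\dots\}\times[0,1]$, and let $\Pi_j$ be uniform on the mode $\{j\}\times[0,1]$. Set
$$
\Pi=\sum_j2^{-j}\Pi_j,\qquad Q=31\sum_j32^{-j}\Pi_j,\qquad \eta_j=64^{-j},\qquad \mu\propto\sum_j2^{-j}\eta_j\Pi_j,
$$
where $\mu$ is a probability measure. The kernel
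$$
P((j,x),\cdot)=\tfrac12\delta_{(j,x)}+(\tfrac12-\eta_j)\Pi_j+\eta_j\mu
$$
is lazy, reversible and irreducible. Let $\varphi(j,x)=m_j+x-\frac12$, with $m_1=-1/28$ and $m_j=4^{-j}$ for $j\ge2$. This function is bounded and centered.

The original MSC estimator has two variance constants, one for its importance sampling stage and one for its chains:
$$
\int w\,(\mathcal K_C\varphi)^2\,d\Pi
\qquad\text{and}\qquad
\int_C\operatorname{Var}_x\Big(\sum_{k=1}^{\tau_C}\varphi(X_k)\Big)\,\Pi(dx).\tag{2}
$$

**Proposition 7.** *In this example $\operatorname{Var}_Q(w\varphi)=\sigma^2(\varphi)=\infty$. For every $C$ with $\Pi(C)>0$, at least one quantity in (2) is infinite. Nevertheless,*
$$
\mathcal V(\varphi)\le\frac1{60N}+\frac1{3T}.
$$

Here the proposal must handle the differences between modes, and the kernel must handle the variation within them. A small return set discards too many proposals, while a large one stops the chains too soon. The clock keeps every proposal and gives the usual Monte Carlo rate without a tilt.

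## 7 Discussion and conclusions

For data augmentation kernels, communication between chains is not needed for statistical efficiency, up to constants. What matters is the average allocation of transitions over the state space, and a fixed tilt can match the benefit of any allocation.

The results have several limits. The best tilt depends on the instance, and we do not show how to learn it. Interaction may well be useful for that task. Cost is measured by the expected total number of transitions, so we make no optimality claim for the length of the longest chain. The neighbors in the lower bounds are reversible, but they need not satisfy Assumption 2 themselves.

Reversibility alone does not give Theorems 2 and 3. For the deterministic flip on two points with $w=1$, averaging two consecutive states gives the exact answer, although $\mathcal R_*(\varphi)>0$ for nonconstant $\varphi$. For nonreversible kernels Proposition 1 still holds, but we have not determined the optimal error.

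## Appendix A. Supporting technical results for Sections 2 and 3

Inner products and norms without subscripts are those of $L^2(Q)$.

**Lemma 1.** *The process $Z$ is nonexplosive and stationary with marginal $Q$. Under Assumption 1 it is reversible, so its semigroup is $e^{-tB}$ for a self-adjoint $B\ge0$ on $L^2(Q)$. Every bounded $v$ then lies in the domain of $B^{1/2}$, and $\|B^{1/2}v\|^2=\mathcal E(v)$.*

*Proof.* Under $\bar{\mathbb E}$, let $(X_k)_{k\in\mathbb Z}$ be stationary with marginal $\Pi$. Construct times $t_k$, with $t_0=0$, and a jump process $\xi$ as in Section 2. The increments of $t_k$ are stationary and positive, so $t_k\to\pm\infty$ as $k\to\pm\infty$. Since $Q\ll\Pi$, the process $Z$ does not explode.

Given $X_0=x$, the time $t_1$ is exponential with mean $1/w(x)$. For a bounded path functional $F$, lack of memory gives
$$
\mathbb EF(Z)=\bar{\mathbb E}\int_0^{t_1}F(\xi_{u+\cdot})\,du.\tag{3}
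$$
This formula also defines a two-sided extension of $Z$. Shifting $Z$ by $t$ adds $\int_{t_1}^{t_1+t}-\int_0^t$ to the integral. These two terms have equal expectations because $\xi_{t_1+\cdot}$ has the law of $\xi$. Thus $Z$ is stationary.

Under Assumption 1, the map $k\mapsto-k$ preserves the law of $(X_k,E_k)_k$. It fixes $t_1$ and sends $\xi_u$ to $\xi_{t_1-u}$, apart from jump times. Hence (3) is invariant under time reversal.

For bounded $v$, (3) gives
$$
2\langle v,(1-e^{-tB})v\rangle=\bar{\mathbb E}\int_0^{t_1}[v(\xi_{u+t})-v(X_0)]^2\,du .
$$
The integral is at most $4t\|v\|_\infty^2$, and it equals $t[v(X_1)-v(X_0)]^2$ for all sufficiently small $t$. Divide by $2t$ and apply dominated convergence and the spectral theorem. ∎

*Proof of Proposition 1.* By Lemma 1, $N^{-1}\sum_i(w\varphi)(Z_t^i)$ is an importance sampling estimator for each $t$. Its average over $t\in[0,s]$ is $\hat I(\varphi)$. This gives unbiasedness, and Jensen's inequality gives the risk comparison. Transitions from $x$ occur at rate $w(x)$, so their expected number from $A$ is $Ns\int_Aw\,dQ=T\Pi(A)$. ∎

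Let $L^2_0$ be the centered subspace of $L^2(Q)$, and let $D=N+TB/2$ on it. Then $J(v)=\|D^{1/2}v\|^2$ for $v\in L_0^\infty$. The following lemma transfers $L^2$ estimates to merely integrable functions.

**Lemma 2.** *Let $\Lambda$ be a linear functional on $L^1(Q)$ with $\Lambda1=0$ and $|\Lambda h|\le\alpha\,Q|h|$. Suppose $|\Lambda h|\le\beta\|D^{-1/2}h\|$ for $h\in L_0^2$, where $\alpha,\beta>0$. Then*
$$
|\Lambda(w\varphi)|\le\beta\sqrt{\mathcal V(\varphi)}\qquad\text{and}\qquad|\Lambda(w\varphi)|\le(\alpha\vee\beta)\,\mathcal R(\varphi).
$$

*Proof.* By duality, $\Lambda h=Q(hv)$ for some $v\in L_0^\infty$ with $|v|\le\alpha$. For $u$ in the domain of $D^{1/2}$, taking $h=D^{1/2}u$ gives $|\langle u,D^{1/2}v\rangle|\le\beta\|u\|$. Hence $J(v)\le\beta^2$. Since $\Lambda(w\varphi)=\Pi(\varphi v)$, both claims follow from (1). ∎

*Proof of Proposition 2.* If $\varphi=a+b$ and $v\in L_0^\infty$, then
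$$
|\Pi(\varphi v)|\le\sqrt{\sigma^2(a)\mathcal E(v)/2}+\sqrt{\operatorname{Var}_Q(wb)\,Q(v^2)}
$$
whenever both variances are finite. By Cauchy–Schwarz, $\mathcal V$ is at most the infimum.

Conversely, suppose $\mathcal V<\infty$. The Riesz theorem gives $u$ in the domain of $D^{1/2}$ with $\|D^{1/2}u\|^2=\mathcal V$ and
$$
\Pi(\varphi v)=N\langle u,v\rangle+\tfrac T2\langle B^{1/2}u,B^{1/2}v\rangle\qquad(v\in L_0^\infty).
$$
Put $b=(Nu+\Pi\varphi)/w$ and $a=\varphi-b$. Then $\Pi a=0$, and $\Pi(av)=\frac T2\langle B^{1/2}u,B^{1/2}v\rangle$ for all bounded $v$. Therefore
$$
\sigma^2(a)/T+\operatorname{Var}_Q(wb)/N\le\tfrac T2\|B^{1/2}u\|^2+N\|u\|^2=\mathcal V .\qquad∎
$$

*Proof of Theorem 1.* Define
$$
Y_t(h)=\frac1T\sum_i\int_0^t(h-Qh)(Z_u^i)\,du,
$$
so that $\hat I(\varphi)-\Pi\varphi=Y_s(w\varphi)$. For $h\in L_0^2$, the spectral theorem gives
$$
\mathbb E\,Y_s(h)^2=N^{-1}\langle h,F(sB)h\rangle,\qquad F(x)=2(x-1+e^{-x})/x^2,\quad F(0)=1.
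$$

We claim that $(1+x/2)F(x)\le8/7$ for $x\ge0$. This is a form of the classical efficiency bound for the sample mean under autoregressive errors (Chipman et al., 1968). It is equivalent to
$$
q(x):=e^x(x^2-7x+14)-7(x+2)\ge0 .
$$
We have $q(0)=q'(0)=0$, $q''(x)=e^x(x-1)(x-2)$ and $q'(2)=e^2-7>0$. So $q'\ge0$, which proves the claim. Consequently
$$
\mathbb E\,Y_s(h)^2\le\tfrac87\|D^{-1/2}h\|^2 .
$$

For a bounded random variable $G$, apply Lemma 2 to $\Lambda h=\mathbb E[G\,Y_s(h)]$, with $\alpha=2\|G\|_\infty$ and $\beta^2=\frac87\mathbb EG^2$. Taking the supremum over $\mathbb EG^2\le1$ gives the upper bound on the variance. Taking $G=\operatorname{sign}Y_s(w\varphi)$ gives the bound on the mean absolute error.

For the lower bound, first let $v\in L_0^\infty$ lie in the domain of $B$, with $Bv$ bounded. Put
$$
G=\frac12\sum_i\Big[v(Z_0^i)+v(Z_s^i)+\int_0^sBv(Z_t^i)\,dt\Big].
$$
Apply the identities
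$$
\frac{1-e^{-x}}x+\frac x2F(x)=1,\qquad\frac{1+e^{-x}}2+(1-e^{-x})+\frac{x^2}4F(x)=1+\frac x2
$$
at $x=sB$. They give $\mathbb E[G\,Y_s(h)]=Q(hv)$ for $h\in L^2(Q)$, and $\mathbb EG^2=J(v)$. The first equality extends to $h\in L^1(Q)$ because $G$ and $v$ are bounded. Hence
$$
[\Pi(\varphi v)]^2\le J(v)\operatorname{Var}\hat I(\varphi).
$$
For general $v\in L_0^\infty$, use $v_n=n(n+B)^{-1}v$. These functions are uniformly bounded and converge to $v$ in $L^2(Q)$. Each $Bv_n=n(v-v_n)$ is bounded, and $J(v_n)\le J(v)$. The inequality therefore passes to the limit. ∎

*Proof of Proposition 3.* Put $\delta=1-\gamma_R$, so that $PV\le V-\delta f$ off $C$. We may assume that the stated bound is finite. Let $H=\int_{C^c}\varphi^2V/f\,d\Pi$. Since $V\ge\delta f$ off $C$, we have $\varphi1_{C^c}\in L^2(\Pi)$. For $0<z<1$, let
$$
u=\sum_{k\ge0}z^k(1_{C^c}P)^k(\varphi1_{C^c}).
$$
Then $u\in L^2(\Pi)$ and $u=0$ on $C$. Iterating the drift inequality gives $|u|\le V/\delta$. Moreover,
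$$
\varphi=(1-zP)u+b,\qquad b=1_C(\varphi+zPu),\qquad|b|\le1_C(f+PV/\delta)\le1_C(V+K)/\delta .
$$

Let $e=\langle u,(1-zP)u\rangle_\Pi=\Pi(u\varphi)$. Integrating
$$
2|u(x)u(y)|\le u(x)^2\frac{V(y)}{V(x)}+u(y)^2\frac{V(x)}{V(y)}
$$
against $\Pi(dx)P(x,dy)$ gives $e\ge\delta\,\Pi(u^2f/V)$. By Cauchy–Schwarz, $e\le\sqrt{He/\delta}$, so $e\le H/\delta$. Since $1-zP$ is a positive operator, for $v\in L_0^\infty$,
$$
|\Pi(\varphi v)|\le\sqrt{(H/\delta)\langle v,(1-zP)v\rangle_\Pi}+\frac{\sup_CV+K}{\delta}\sqrt{\Pi(w1_C)\,Q(v^2)} .
$$
Let $z\uparrow1$, so that the inner product tends to $\mathcal E(v)$, and apply Cauchy–Schwarz once more. ∎

*Proof of Proposition 4.* The number of transitions up to clock time $t$ has compensator $\sum_iS_t^i(1)$. Its mean at $\hat s$ is therefore $T$.

Let $\hat I_2$ be Algorithm 1 with budget $(N,2T)$. Since $\hat I_2(1)$ has mean one and $\mathcal R$ is nonincreasing in $T$,
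$$
\mathbb P(\hat s>2s)=\mathbb P(\hat I_2(1)<\tfrac12)\le2\,\mathbb E(1-\hat I_2(1))_+=\mathbb E|\hat I_2(1)-1|\le2\mathcal R(1).
$$

For $h\in L_0^2$, write $h=Nu+\frac T2Bu$ with $u=D^{-1}h$. By stationarity and independence, $\sup_{t\le2s}|Y_t(Nu)|$ has $L^2$ norm at most $2\sqrt N\|u\|$.

For the other term, we use the forward–backward decomposition of Lyons and Zheng (1988). Let
$$
M_t=\sum_i\Big[u(Z_t^i)-u(Z_0^i)+\int_0^tBu(Z^i_{t'})\,dt'\Big],
$$
and let $M^*$ be the same martingale for the paths reversed from time $2s$. Both have second moment $4T\langle u,Bu\rangle$ at time $2s$, and
$$
Y_t(\tfrac T2Bu)=\tfrac14(M_t+M^*_{2s}-M^*_{2s-t}).
$$
By Doob's inequality, its supremum has $L^2$ norm at most $\frac52\sqrt{T\langle u,Bu\rangle}$. Combining the two terms by Cauchy–Schwarz,
$$
\mathbb E\sup_{t\le2s}Y_t(h)^2\le\tfrac{33}2\|D^{1/2}u\|^2=\tfrac{33}2\|D^{-1/2}h\|^2 .
$$

Put $\bar\varphi=\varphi-\Pi\varphi$, so that $\hat\Pi\varphi-\Pi\varphi=Y_{\hat s}(w\bar\varphi)$. Let $G$ be the sign of this error on $\{\hat s\le2s\}$, and zero elsewhere. Lemma 2 applies to $\Lambda h=\mathbb E[G\,Y_{\hat s}(h)]$ with $\alpha=4$ and $\beta=5$. It gives
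$$
\mathbb E\big[|\hat\Pi\varphi-\Pi\varphi|;\ \hat s\le2s\big]\le5\mathcal R(\bar\varphi).
$$
Markov's inequality completes the proof. ∎

## Appendix B. Supporting technical results for Section 4

We use the minimax theorem of Fan (1953) in the following form. Let $\Phi$ be a real function on the product of a weakly compact convex subset of a Hilbert space and a convex set. Suppose it is convex and weakly lower semicontinuous in the first variable, and concave in the second. Then $\min\sup\Phi=\sup\min\Phi$.

In both applications, the first set is a closed convex set of uniformly bounded functions in an $L^2$ space. Norm continuity of $\Phi$ there follows from dominated convergence, and convexity then gives weak lower semicontinuity.

We also need the identity
$$
\mathcal E_*(v)=\sup_g\mathcal E_g(v),\tag{4}
$$
where $g$ ranges over tilts, or equivalently over all probability densities. To obtain $\mathcal E_g\le\mathcal E_*$, write
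$$
g(x)\wedge g(y)=\int_0^\infty1_{\{g(x)>t\}}1_{\{g(y)>t\}}\,dt
$$
and use $\int_0^\infty\Pi(g>t)\,dt=1$. For the reverse inequality, take $g=(1-\eta)1_A/\Pi(A)+\eta$ and let $\eta\downarrow0$.

*Proof of Proposition 5.* By (4), $\mathcal R_g\ge\mathcal R_*$. Let $\mathcal U=\{v\in L_0^\infty:|v|\le1\}$. The function
$$
t\mapsto\sup\{\Pi(\varphi v):v\in\mathcal U,\ J_*(v)\le t\}
$$
is finite, nondecreasing and concave on $[0,\infty)$. Let $\lambda\ge0$ be a supergradient at $t=1$. Then
$$
\Pi(\varphi v)\le\mathcal R_*+\lambda(J_*(v)-1)\qquad(v\in\mathcal U).
$$
Apply the minimax theorem to $\Phi(v,g)=\lambda(J_g(v)-1)-\Pi(\varphi v)$, which is concave in $g$. For each $\eta>0$, it gives a tilt $g$ with
$$
\Pi(\varphi v)\le\mathcal R_*+\eta+\lambda(J_g(v)-1)\qquad(v\in\mathcal U).
$$
Hence $\mathcal R_g\le\mathcal R_*+\eta$.

Now let $\varphi\ge0$ and let $(Q',P')$ be a neighbor. Apply Theorem 1 on this instance, rescaling time by $Q'(gw)$. Since $Q'(dx)P'(x,dy)\ge\frac14Q(dx)P(x,dy)$, the error is at most $2\sup_vQ'(w\varphi v)$, over functions $v$ with
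$$
|v|\le1,\qquad\tfrac N2Q(v^2)+\tfrac T8\mathcal E_g(v)\le1 .
$$
For such $v$, we have $Q|v|\le\sqrt{2/N}$. Also $u=|v|-Q|v|$ lies in $\mathcal U$ and has $J_g(u)\le4$. Therefore
$$
2Q'(w\varphi v)\le3\,\Pi(\varphi|v|)\le6\mathcal R_g(\varphi)+3\sqrt{2/N}\,\Pi\varphi .\qquad∎
$$

The key step in the lower bounds is to realize a prescribed change of the target by a reversible change of the kernel that is hard to detect.

Fix $v\in\mathcal U$. Let $\mathcal S_v$ consist of the symmetric functions $k(x,y)$ that satisfy, almost everywhere,
$$
\int k(x,y)P(x,dy)=v(x),\qquad|k(x,y)-v(x)|\le6 .
$$
For $k\in\mathcal S_v$ and $|\epsilon|\le1/13$, define
$$
Q_\epsilon=(1+\epsilon v)Q,\qquad P_\epsilon(x,dy)=\frac{1+\epsilon k(x,y)}{1+\epsilon v(x)}\,P(x,dy),\tag{5}
$$
leaving $P$ unchanged on the exceptional null set. The measure
$$
w(x)Q_\epsilon(dx)P_\epsilon(x,dy)=(1+\epsilon k(x,y))\,\Pi(dx)P(x,dy)
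$$
is symmetric. The density ratio of the kernels differs from one by at most $|k(x,y)-v(x)|/12\le1/2$. So (5) is a neighbor, and its answer is $\Pi\varphi+\epsilon\Pi(\varphi v)$.

The Fisher information in one kernel request at $x$, at $\epsilon=0$, is
$$
\Gamma_k(x)=\int[k(x,y)-v(x)]^2P(x,dy).
$$

**Lemma 3.** *Suppose Assumption 2 holds and $v\in\mathcal U$.*

*(i) Some $k\in\mathcal S_v$ satisfies $\Pi\Gamma_k\le\mathcal E(v)$.*

*(ii) For each probability density $r$, some $k\in\mathcal S_v$ satisfies $\Pi(r\Gamma_k)\le4\mathcal E_{(r+Pr)/2}(v)$.*

*(iii) Some $k\in\mathcal S_v$ satisfies $\Gamma_k\le4\mathcal E_*(v)$ almost everywhere.*

*Proof.* For bounded $d$, put $m(\omega)=\mathbb E[d(X)\mid\omega]$ and define the symmetric function
$$
k_d(x,y)=d(x)+d(y)-\mathbb E[m(\omega)\mid X=x,X'=y].
$$
Then
$$
k_d(X,X')-d(X)=\mathbb E[d(X')-m(\omega)\mid X,X'].
$$
This variable is bounded by $2\|d\|_\infty$ and has conditional mean zero given $X$. Jensen's inequality and conditional independence give
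$$
\mathbb E\big[r(X)\{k_d(X,X')-d(X)\}^2\big]\le\mathbb E\big[r(X)\operatorname{Var}(d(X')\mid\omega)\big]\le\mathbb E[r(X)d(X')^2]=\Pi(d^2\,Pr).\tag{6}
$$
For $r=1$ and $d=v$, the second expression equals $\mathcal E(v)$. This proves (i).

For (ii), let $g=(r+Pr)/2$. Let $\ell(x,y)$ be the value of $v$ at whichever of $x,y$ has the larger value of $g$, with the two values averaged in a tie. Put
$$
e(x)=\int[\ell(x,y)-v(x)]^2P(x,dy).
$$
A pair contributes to $e$ only at its endpoint with the smaller value of $g$, or by one quarter at each endpoint in a tie. By reversibility, $\Pi(ge)\le\mathcal E_g(v)$.

The function $\ell$ has the wrong marginal, which we now correct. Let
$$
d(x)=v(x)-\int\ell(x,y)P(x,dy),\qquad k=\ell+k_d .
$$
Then $|d|\le2$ and $d^2\le e$. We have
$$
k(x,y)-v(x)=\Big[\ell(x,y)-\int\ell(x,y')P(x,dy')\Big]+\big[k_d(x,y)-d(x)\big].
$$
Both brackets have mean zero under $P(x,\cdot)$, and they are bounded by 2 and 4 respectively. Hence $k\in\mathcal S_v$. The first bracket has second moment at most $e(x)$. By (6),
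$$
\Pi(r\Gamma_k)\le2\Pi(re)+2\Pi(d^2Pr)\le4\Pi(ge)\le4\mathcal E_g(v).
$$

For (iii), apply the minimax theorem to $(k,r)\mapsto\Pi(r\Gamma_k)$. By (ii) and (4),
$$
\min_{k\in\mathcal S_v}\operatorname{ess\,sup}\Gamma_k=\sup_r\min_{k\in\mathcal S_v}\Pi(r\Gamma_k)\le4\mathcal E_*(v).\qquad∎
$$

*Proof of Theorem 2.* For (a), choose $v\in\mathcal U$ with $J_*(v)\le1$ and $\Pi(\varphi v)\ge0.99\,\mathcal R_*$. Take $k$ from Lemma 3(iii), and take $\epsilon=1/13$ in (5). This neighbor does not depend on the algorithm.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the algorithm's history on the two instances. We use the chain rule for relative entropy and the inequality $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. They give
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac{N\,Q(v^2)+\nu(\Gamma_k)}{144}\le\frac{8J_*(v)}{144}\le\frac1{18}.
$$
By Pinsker's inequality, the total variation distance is at most $1/6$. If the two answers differ by $\Delta$, the two mean absolute errors therefore sum to at least $5\Delta/6$. One of them is at least $5\Delta/12$.

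Here $\Delta=\Pi(\varphi v)/13$. For the normalized answer, choose $v$ for $\bar\varphi=\varphi-\Pi\varphi$ instead. Then
$$
\Delta=\frac{\epsilon\,\Pi(\bar\varphi v)}{1+\epsilon\,\Pi v}\ge\frac{\Pi(\bar\varphi v)}{14}.
$$
Both versions of (a) follow from $0.99\cdot5/168>1/34$.

For (b), repeat the argument with $J$ and Lemma 3(i), using $\nu(\Gamma_k)\le T\mathcal E(v)$. ∎

*Proof of Theorem 3.* Assume $\operatorname{Var}W<\infty$. We first prove a sequential Cramér–Rao bound: for $v\in\mathcal U$ and $k\in\mathcal S_v$,
$$
[\Pi(\varphi v)]^2\le\big[N\,Q(v^2)+\nu(\Gamma_k)\big]\operatorname{Var}W .\tag{7}
$$

Let $L_\epsilon$ be the likelihood ratio of the stopped history under (5). It is a finite product, and $\mathbb EL_\epsilon=1$ because the algorithm halts on each neighbor. Its derivative at zero is the score $U$. This is the sum of $v(y)$ over proposal draws $y$ and of $k(x,y)-v(x)$ over transitions $(x,y)$.

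These terms are bounded martingale differences, and their expected number is finite. Hence
$$
\mathbb EU^2\le N\,Q(v^2)+\nu(\Gamma_k).
$$
With $\bar W=W-\Pi\varphi$, unbiasedness gives
$$
\Pi(\varphi v)=\mathbb E[\bar W(L_\epsilon-1)/\epsilon].
$$
By Cauchy–Schwarz, (7) follows if the right side tends to $\mathbb E[\bar WU]$ as $\epsilon\to0$.

Suppose the number $n$ of requests has an exponential moment. Then $|L_\epsilon-1|/|\epsilon|\le cn\,e^{c|\epsilon|n}$ for an absolute constant $c$, and dominated convergence applies.

Suppose instead that the second moments are bounded. The chain rule and a Taylor expansion of each term give
$$
\mathbb E[L_\epsilon-1-\log L_\epsilon]=\tfrac12\epsilon^2\,\mathbb EU^2+O(|\epsilon|^3).
$$
The nonnegative variables $(L_\epsilon-1-\log L_\epsilon)/\epsilon^2$ converge almost surely to $U^2/2$, so they converge in $L^1$ by Scheffé's lemma. They dominate $(\sqrt{L_\epsilon}-1)^2/\epsilon^2$. Hence $(\sqrt{L_\epsilon}-1)/\epsilon\to U/2$ in $L^2$. Meanwhile $\bar W(\sqrt{L_\epsilon}+1)$ is bounded in $L^2$ and converges almost surely to $2\bar W$, so it converges weakly in $L^2$. The expectation of the product tends to $\mathbb E[\bar WU]$, proving (7).

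Now take $k$ from Lemma 3(ii). Since $(r+Pr)/2\le\frac{13}{12}g$, the bracket in (7) is at most
$$
N\,Q(v^2)+\tfrac{13}3T\mathcal E_g(v)\le\tfrac{26}3J_g(v).
$$
By homogeneity in $v$, we get $\mathcal V_g\le\frac{26}3\operatorname{Var}W$. Theorem 1 gives the factor $\frac87\cdot\frac{26}3<10$.

In the balanced case, Lemma 3(i) bounds the bracket by $2J(v)$, which gives the factor $16/7$. ∎

## Appendix C. Supporting technical results for Sections 5 and 6

*Proof of Proposition 6.* By reversibility,
$$
\mathcal E_*(\varphi)\le\sup_{x\le u}P(x,(u,\infty))=\Pi\big((u\sqrt\theta,\infty)\big)=p^{\theta+o(1)},\qquad\mathcal E(\varphi)\le p .
$$
Take $v=0.8(\varphi-p)$. For large $u$, we have $J_*(v)\le1$ in case (a) and $J(v)\le1$ in case (c). Also $\Pi(\varphi v)=0.8p(1-p)\ge p/2$. This proves (a) and (c).

For (b), let $v\in\mathcal U$ satisfy $J_*(v)\le1$. Let $H_j=(u-j,u-j+1]$ for $0\le j\le\lceil2u\rceil$, and let $v_j$ be the conditional mean of $v$ on $H_j$ under $\Pi$.

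For $x,y\in A=H_j\cup H_{j+1}$, we have $|y-\rho x|\le(1-\rho)(u+1)+2$. The transition density on $A\times A$ is therefore at least $e^{-\theta u^2/2-O(u)}$. The density of $\Pi$ varies over $A$ by a factor $e^{O(u)}$. Using this set $A$ in the definition of $\mathcal E_*$, Jensen's inequality gives
$$
2/T\ge\mathcal E_*(v)\ge p^{\theta+o(1)}(v_j-v_{j+1})^2,
$$
uniformly in $j$ and $v$. Summing $O(u)$ differences shows that $\max_j|v_j-v_0|\to0$.

The intervals carry mass $1-o(1)$, while $\Pi v=0$ and $|v|\le1$. Hence $v_0\to0$. Finally,
$$
\Pi(\varphi v)\le p|v_0|+\Pi((u+1,\infty))=o(p),
$$
uniformly in $v$. ∎

*Proof of Proposition 7.* On mode $j$ the weight is $16^j/31$. Split $\varphi$ into $a(j,x)=x-\frac12$ and $b(j,x)=m_j$. Since $Pa=a/2$, we have $\sigma^2(a)=1/3$. Also
$$
\Pi(wb^2)=\tfrac1{31}\big(\tfrac8{784}+\tfrac12\big)<\tfrac1{60}.
$$
Proposition 2 gives the bound on $\mathcal V$.

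Next, $\operatorname{Var}_Q(w\varphi)\ge\sum_j8^j/372=\infty$. If $v$ is the indicator of mode $j\ge2$, then $\Pi(\varphi v)=8^{-j}$ and $\mathcal E(v)\le128^{-j}$. Thus $\sigma^2(\varphi)\ge2^{j+1}$ for every such $j$.

Fix $C$ with $\Pi(C)>0$, and let $T_C=\inf\{k\ge0:X_k\in C\}$. From mode $j$, the chain next draws from $\mu$ after a mean time $1/\eta_j$. This mean is $\mu$-integrable, and $\mu(C)>0$. Hence $\mathbb E_yT_C$ is bounded on each mode and is $\mu$-integrable. The same holds for
$$
\psi(y)=\mathbb E_y\sum_{k=0}^{T_C}\varphi(X_k).
$$
We have $\psi=\varphi+1_{C^c}P\psi$ and $\mathcal K_C\varphi=1_CP\psi=\varphi+P\psi-\psi$. With $\Delta_j=\mu\psi-\Pi_j\psi$, it follows that
$$
\Pi_j(\mathcal K_C\varphi)=m_j+\eta_j\Delta_j.\tag{8}
$$

The Doob martingale of $\sum_{k=1}^{\tau_C}\varphi(X_k)$ has increments $\psi(X_k)-P\psi(X_{k-1})$ for $1\le k\le\tau_C$. Kac's formula states that
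$$
\int_C\mathbb E_x\sum_{k=0}^{\tau_C-1}h(X_k)\,\Pi(dx)=\Pi h
$$
for $h\ge0$, whenever $C$ is reached from $\Pi$-almost every state (Douc et al., 2022, Theorem 2.1). So the second quantity in (2) equals
$$
\int\operatorname{Var}_{P(y,\cdot)}(\psi)\,\Pi(dy)\ge\tfrac12\sum_j2^{-j}\eta_j\Delta_j^2 .
$$
The inequality keeps only the variance between the components $\Pi_j$ and $\mu$ of $P(y,\cdot)$.

Suppose this quantity is finite. Then $(\eta_j\Delta_j)^2=o(32^{-j})=o(m_j^2)$. By (8), $\Pi_j(\mathcal K_C\varphi)\ge m_j/2$ for all large $j$, and in particular $c_j=\Pi_j(C)>0$.

On the part of $C$ in mode $j$, the function $\mathcal K_C\varphi$ equals $x/2$ plus a constant. A uniform variable on a set of length $c_j$ has variance at least $c_j^2/12$. Therefore, for large $j$,
$$
\Pi_j\big((\mathcal K_C\varphi)^2\big)\ge\frac{m_j^2}{4c_j}+\frac{c_j^3}{48}\ge\frac{m_j^{3/2}}{48}=\frac{8^{-j}}{48}.
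$$
The second inequality follows by comparing $c_j$ with $\sqrt{m_j}$. Multiplying by $8^j/31$ and summing over $j$ shows that the first quantity in (2) is infinite. ∎
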